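# Finite stabilization of active sets in a viscosity splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity splitting method of Zhang and Li converges when its weights $\alpha_n$ tend to zero and have a divergent sum. We determine for which of these weights its active set also stops changing, without strict complementarity. We work in Euclidean spaces, with piecewise affine data, no errors, and constant step and relaxation parameters. Stabilization holds on every problem for *almost every* anchor if and only if $\alpha_{n+1}/\alpha_n\to1$. We then consider the forward–backward case for a convex quadratic plus a convex piecewise linear-quadratic function, with a constant anchor and a step at most the reciprocal of the gradient's Lipschitz constant. Here stabilization holds on every problem for *every* anchor if and only if each finite linear combination of shifts of $\alpha_n/\prod_{k\le n}(1-\alpha_k)$ has eventually constant sign. Both conditions are already necessary for strongly convex $\ell_1$-least squares problems.

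*Keywords:* Viscosity method, forward–backward splitting, active set, degeneracy, nonoscillation.

*2020 MSC:* 47H05, 47J26, 90C25, 39A21.

## 1. Introduction

The convex feasibility problem asks for a common point of finitely many closed convex sets. Zhang and Li [18] treat the case in which the sets are given by an equilibrium problem, a monotone inclusion and a fixed point problem. Their method applies one operator for each set, averages the result with the current point, and adds a viscosity term $\alpha_nf(x_n)$ in the manner of Halpern [5] and Moudafi [11]. Because of the averaging, the weights need only satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$; see also [13]. Regularity assumptions such as Xu's condition $\alpha_{n+1}/\alpha_n\to1$ [17] play no role in convergence.

They illustrate the method by minimizing $\|x\|_1+\frac12\|x\|^2+\langle(1,2,3),x\rangle-5$ over $\mathbb R^3$ [18, Remark 3.7]. This example is degenerate. The solution is $(0,-1,-2)$, and the subgradient belonging to its zero entry is an endpoint of $[-1,1]$. Convergence alone therefore does not decide whether that entry is switched on and off forever. This suggests a question: *for which weights does the support, or more generally the active set, stop changing on degenerate problems?*

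Under strict complementarity, finite identification is well understood [7, 8, 14]. Without it, Fadili, Malick and Peyré [3] and Garrigos, Rosasco and Villa [4] confine the iterates to a range of strata or supports, which still allows switching within that range. Degenerate primal-dual problems are studied in [1], and [16] recovers the limiting support by an additional thresholding step. These results concern methods without a viscosity term. Strict complementarity also holds after a generic linear perturbation of the objective [2], but this changes the problem.

We answer the question for piecewise affine data in $\mathbb R^d$, with no errors and constant step and relaxation parameters. Theorem 3.1 concerns the full three-operator method with an arbitrary contraction. It shows that Xu's condition is exactly what is needed for stabilization at generic anchors, the problem itself being left unperturbed. Theorem 3.3 gives the exact condition for stabilization at all constant anchors in the quadratic forward–backward case with a short step. This second condition holds for all logarithmico-exponential weights, yet fails for some weights of the form $1/n+O(n^{-2})$.

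The main tool is Lemma 2.9, which says that the orbits of certain forced piecewise linear gradient iterations eventually obey a single linear recursion. Its proof borrows Łojasiewicz's gradient inequality argument [9], the monotonicity of the Rayleigh quotient in the power method, and the idea of a rescaled energy as in Weiss [15].

## 2. Preliminaries

Let $H=\mathbb R^d$, and let $C\subset H$ be nonempty, closed and convex. The data are as follows.

- $A:C\to H$ satisfies $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$, where $\alpha>0$.
- $B$ is maximal monotone with domain in $C$, and $J_s=(I+sB)^{-1}$.
- $S:C\to H$ satisfies $\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2$, where $\kappa\in[0,1)$.
- $F:C\times C\to\mathbb R$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Its resolvent $T_rx$ is the unique $z\in C$ with $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

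We always assume that $\Omega=\operatorname{Fix}S\cap(A+B)^{-1}(0)\cap\operatorname{Fix}T_r$ is nonempty. We fix $r>0$, $s\in(0,2\alpha)$ and $\gamma,\delta\in(0,1)$ with $\delta\ge\kappa$. The weights always satisfy
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty .$$
Given $x_1\in H$ and a contraction $f$ on $H$, the method is
$$
\begin{aligned}
z_n&=T_rx_n,\qquad y_n=J_s(z_n-sAz_n),\\
x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)\big[(1-\gamma)x_n+\gamma\big(\delta y_n+(1-\delta)Sy_n\big)\big].
\end{aligned}\tag{2.1}
$$
Write the square bracket as $Tx_n$. The mapping $T$ is averaged, being a strict convex combination of $I$ and a nonexpansive mapping. Recall that an averaged mapping moves every non-fixed point strictly closer to every fixed point.

By the *quadratic case* we mean $C=H$, $F=0$, $S=I$, $Ax=Qx+b$ and $B=\partial g$. Here $Q$ is symmetric positive semidefinite, and $g$ is proper, convex and piecewise linear-quadratic. Then (2.1) becomes
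$$y_n=J_s(x_n-sAx_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big[(1-\gamma)x_n+\gamma y_n\big].\tag{2.2}$$
In this case $J_s$ is the gradient of a convex function [10] and is piecewise affine [12, Proposition 12.30]. An *$\ell_1$-problem* is a quadratic case with $g=\|\cdot\|_1$, $Q$ positive definite and $s=\|Q\|=1$.

Put
$$\Gamma_n=\prod_{k<n}(1-\alpha_k)^{-1},\qquad c_n=\Gamma_{n+1}-\Gamma_n=\alpha_n\Gamma_{n+1}.$$
Then $\Gamma_n\to\infty$ and $\Gamma_n^{1/n}\to1$, so $\limsup c_n^{1/n}=1$. Moreover, $c_{n+1}/c_n\to1$ if and only if $\alpha_{n+1}/\alpha_n\to1$.

A real sequence *settles* if its sign, taken in $\{-1,0,1\}$, is eventually constant. Let $E$ be the shift, $(E\varphi)_n=\varphi_{n+1}$. We call $\varphi$ *shift-ordered* if $p(E)\varphi$ settles for every real polynomial $p$. An *ordered space* is an $E$-invariant vector space of settling sequences that contains all eventually zero sequences. *Exponentially small* means $O(\theta^n)$ for some $\theta<1$.

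The *cells* of a finite family of affine hyperplanes are the nonempty sets obtained by prescribing the sign of each defining functional. A continuous mapping $\Psi$ is *piecewise affine* if it is affine on the cells of such a family. Its directional derivative satisfies $\Psi(p+h)=\Psi(p)+\Psi'(p;h)$ for small $h$. This derivative depends only on the cell of $p$. It is linear on the cells of the hyperplanes through $p$, translated to the origin. If $\Psi$ is averaged, or is the gradient of a convex or strongly convex function, then so is $\Psi'(p;\cdot)$, by homogeneity.

Let $\mathcal G$ be the class of gradients of differentiable strongly convex functions on $H$ that are linear on the cells of finitely many hyperplanes through $0$. On the closure of each open cell, $G\in\mathcal G$ is given by a symmetric positive definite matrix. It is Lipschitz, strongly monotone and positively homogeneous, and $G=\nabla\Phi$ for $\Phi(x)=\frac12\langle Gx,x\rangle$. An *eigenvector* of $G$ is a vector $v\ne0$ with $Gv\in\mathbb Rv$. For $w\in H$, put
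$$h_w(x)=\tfrac12\|x\|^2-\Phi(x)-\langle w,x\rangle,\qquad \nabla h_w(x)=x-Gx-w.$$
Convexity of $\Phi$ gives
$$h_w(x')\le h_w(x)+\langle\nabla h_w(x),x'-x\rangle+\tfrac12\|x'-x\|^2.\tag{2.3}$$

The first lemma is quoted; the others are proved here. Recursions and inequalities in their hypotheses need only hold for large $n$.

**Lemma 2.1** ([18, Theorem 3.1]). *The sequence $\{x_n\}$ in (2.1) converges to the unique point $q$ with $q=P_\Omega f(q)$.*

We call $f(q)$ the *anchor*. Clearly $\Omega\subset\operatorname{Fix}T$, and taking $f\equiv x_1\in\operatorname{Fix}T$ in the lemma shows that $\operatorname{Fix}T=\Omega$.

**Lemma 2.2.** *Suppose that $\varphi$ and all $(E-t)\varphi$, $t\in\mathbb R$, settle. Then $\varphi$ is eventually zero, or $\varphi_{n+1}/\varphi_n\to\limsup|\varphi_n|^{1/n}$.*

*Proof.* If $\varphi$ is not eventually zero, its consecutive ratios are eventually positive and cross each level only finitely often. They therefore converge in $[0,\infty]$, and $|\varphi_n|^{1/n}$ has the same limit. □

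**Lemma 2.3.** *If $\mathcal M$ is an ordered space, $\lambda>0$ and $(E-\lambda)\xi\in\mathcal M$, then $\mathcal M+\mathbb R\xi$ is an ordered space.*

*Proof.* Invariance under $E$ is clear. Each $\psi\in\mathcal M+\mathbb R\xi$ has $(E-\lambda)\psi\in\mathcal M$. Hence $\lambda^{-n}\psi_n$ is eventually monotone, and $\psi$ settles. □

**Lemma 2.4.** *Let $K\ge1$, $a_n\ge0$, $b_n>0$ and $b_{n+1}/b_n\to\theta\in(1-1/K,1]$. Suppose that*
$$|W_n|\le Ka_n,\qquad W_{n+1}\le W_n-a_n+b_n.$$
*Then either $a_n=O(b_n)$, or $W_n\le-\rho^n$ for some $\rho>1$ and all large $n$.*

*Proof.* We have $W_{n+1}\le W_n-|W_n|/K+b_n$. Thus $W_{n+1}^+\le(1-1/K)W_n^++b_n$, which gives $W_n^+=O(b_n)$. If $W_n\le-2Kb_n$ for a sufficiently large $n$, then
$$W_{n+1}\le\Big(1+\frac1{2K}\Big)W_n\le-2Kb_{n+1},$$
and induction gives the second alternative. Otherwise $W_n=O(b_n)$, so $a_n\le W_n-W_{n+1}+b_n=O(b_n)$. □

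**Lemma 2.5.** *Let $G\in\mathcal G$ and $w\in H$. There are $\eta,K>0$ and a finite set $\Sigma\subset\mathbb R$ such that, whenever $\|\nabla h_w(x)\|\le\eta$, some $\omega\in\Sigma$ satisfies*
$$|h_w(x)-\omega|\le K\|\nabla h_w(x)\|^2,\qquad |\langle w,x\rangle+2\omega|\le K\|\nabla h_w(x)\|.\tag{2.4}$$
*Moreover, $|h_0(x)|\le K\|\nabla h_0(x)\|^2$ for all $x$.*

*Proof.* Write $p=\nabla h_w(x)=Nx-w$, where $I-N$ is one of the finitely many matrices of $G$. Since $\|p\|\ge\operatorname{dist}(w,\operatorname{ran}N)$, a sufficiently small $\eta$ forces $w\in\operatorname{ran}N$. Let $N^\dagger$ be the pseudoinverse and put $\omega=-\frac12\langle N^\dagger w,w\rangle$. Then
$$h_w(x)-\omega=\tfrac12\langle N^\dagger p,p\rangle,\qquad \langle w,x\rangle+2\omega=\langle N^\dagger w,p\rangle.$$
For $w=0$ no smallness is needed, and $\omega=0$. □

We also record a consequence of (2.3). If $X_{n+1}=GX_n+e_n$, then
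$$h_0(X_{n+1})\le h_0(X_n)-\tfrac12\|\nabla h_0(X_n)\|^2+\tfrac12\|e_n\|^2.\tag{2.5}$$

**Lemma 2.6.** *Let $G\in\mathcal G$, $X_n\ne0$ and $X_{n+1}=GX_n+e_n$, where $\|e_n\|/\|X_n\|$ is exponentially small. Then $X_n/\|X_n\|$ converges to an eigenvector of $G$.*

*Proof.* Convexity gives $t\langle Gx,y\rangle\le\Phi(x)+t^2\Phi(y)$ for all $t>0$. Hence $\langle Gx,y\rangle\le2\sqrt{\Phi(x)\Phi(y)}$. Put $R(x)=\langle Gx,x\rangle/\|x\|^2$. Taking $y=Gx$ and using the Cauchy–Schwarz inequality, we obtain
$$R(x)\le\frac{\|Gx\|}{\|x\|}\le\sqrt{R(x)R(Gx)}.$$
In particular, $R(Gx)\ge R(x)$. The function $R$ is homogeneous of degree zero and locally Lipschitz away from $0$, so $R(X_{n+1})-R(GX_n)$ is exponentially small. It follows that $R(X_n)$ and $\|X_{n+1}\|/\|X_n\|$ converge to a common limit $\lambda>0$.

Replace $G$ by $G/\lambda$ and $X_n$ by $\lambda^{-n}X_n$. Then $\|X_n\|^{1/n}\to1$, and the new $e_n$ is exponentially small. By Lemma 2.5, we may apply Lemma 2.4 to (2.5) with $b_n=\theta^n$ and $\theta<1$ close to $1$. Exponential growth is excluded, so $\nabla h_0(X_n)$ and $X_{n+1}-X_n$ are exponentially small. Thus $X_n$ converges exponentially fast to some $v=Gv$. Since $\|X_n\|^{1/n}\to1$, we have $v\ne0$. □

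**Lemma 2.7.** *Let $G\in\mathcal G$ and $w,a\in H$. Let $\tau_n\ne0$, $\tau_n\to0$ and $\tau_{n+1}/\tau_n\to1$. Suppose that $\{Y_n\}$ is bounded, that $\nabla h_w(Y_n)=O(|\tau_n|)$, and that*
$$d_n:=Y_{n+1}-Y_n=-\nabla h_w(Y_n)-\tau_n(Y_{n+1}-a).$$
*Then $\{Y_n\}$ converges.*

*Proof.* The sign $\epsilon$ of $\tau_n$ is eventually constant, and $d_n=O(|\tau_n|)$. Since $h_w(Y_{n+1})-h_w(Y_n)\to0$, Lemma 2.5 gives a single $\omega$ with $h_w(Y_n)-\omega=O(\tau_n^2)$. By (2.3),
$$h_w(Y_{n+1})-h_w(Y_n)+\frac{\tau_n}2\big(\|Y_{n+1}-a\|^2-\|Y_n-a\|^2\big)\le-\frac{1+\tau_n}2\|d_n\|^2.$$
Define
$$V_n=\frac{h_w(Y_n)-\omega}{|\tau_n|}+\frac\epsilon2\|Y_n-a\|^2=\frac\epsilon2\|Y_n-a\|^2+o(1).$$
Dividing the preceding inequality by $|\tau_n|$ and using $\tau_{n+1}/\tau_n\to1$ gives
$$V_{n+1}-V_n\le-\frac{\|d_n\|^2}{3|\tau_n|}+o(|\tau_n|).$$

For large $n$, write $\nabla h_w(Y_n)=NY_n-w$ with $w\in\operatorname{ran}N$, as in Lemma 2.5. Let $\Pi$ be the orthogonal projection onto $\ker N$. Then $\Pi d_n=-\tau_n\Pi(Y_{n+1}-a)$ and
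$$Y_n-(N^\dagger w+\Pi a)=N^\dagger\nabla h_w(Y_n)+\Pi(Y_n-a).$$
The points $N^\dagger w+\Pi a$ form a finite set $\mathcal P$, and these identities give $\operatorname{dist}(Y_n,\mathcal P)\le\|d_n\|/|\tau_n|+o(1)$. Consequently,
$$V_{n+1}-V_n\le-|\tau_n|\big(\tfrac13\operatorname{dist}(Y_n,\mathcal P)^2-o(1)\big).\tag{2.6}$$

The sequence $V_n$ is bounded and has vanishing increments. By (2.6), each level outside the finite set $\{\frac\epsilon2\|p-a\|^2:p\in\mathcal P\}$ is crossed upwards only finitely often. Hence $V_n$ converges.

Suppose that $Y_n$ does not converge. Its cluster set is connected because $d_n\to0$, so it contains a point $y\notin\mathcal P$. For small $\rho>0$, the closed ball of radius $2\rho$ about $y$ misses $\mathcal P$, and $Y_n$ passes infinitely often from the concentric ball of radius $\rho$ to the outside of the larger ball. On each passage, $\sum|\tau_n|$ is bounded below, since $d_n=O(|\tau_n|)$. By (2.6), each late passage lowers $V_n$ by a fixed positive amount. This contradicts the convergence of $V_n$. □

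**Lemma 2.8.** *Let $G\in\mathcal G$ and $w\ne0$. Let $\varphi$ be eventually positive and shift-ordered, with $\varphi_{n+1}/\varphi_n\to\mu<\infty$. If $X_{n+1}=GX_n+\varphi_nw$, then at least one of the following holds:*

(a) *$X_n/\|X_n\|$ converges to an eigenvector of $G$;*

(b) *$Y_n:=X_n/\varphi_n$ converges.*

*Proof.* First let $\mu=0$, and choose $m>0$ with $\|Gx\|\ge2m\|x\|$. If $m\|X_n\|>\varphi_n\|w\|$ for a sufficiently large $n$, then $\|X_{n+1}\|\ge m\|X_n\|$, and both inequalities persist. Lemma 2.6 then gives (a). Otherwise $Y_n$ is bounded and $GY_n+w=(\varphi_{n+1}/\varphi_n)Y_{n+1}\to0$. Strong monotonicity gives (b).

For $\mu>0$, divide $X_n$ and $\varphi_n$ by $\mu^n$, and divide $G$ and $w$ by $\mu$. We may thus assume that $\mu=1$. We suppose that (a) fails and prove (b). Put $D_n=X_{n+1}-X_n$.

*Step 1: a first bound.* Apply Lemma 2.4 to (2.5) with $e_n=\varphi_nw$. Its second alternative would make $\|X_n\|$ grow exponentially, and Lemma 2.6 would give (a). Therefore
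$$\nabla h_0(X_n)=O(\varphi_n),\qquad h_0(X_n)=O(\varphi_n^2),\qquad D_n=O(\varphi_n).\tag{2.7}$$

*Step 2: the scale of the partial sums.* Put $\sigma_n=\sum_{k<n}\varphi_k$ if the series diverges, and $\sigma_n=-\sum_{k\ge n}\varphi_k$ otherwise. In the latter case $X_n$ converges to a fixed point of $G$, which is $0$ because (a) fails. In both cases, (2.7) shows that $Z_n=X_n/|\sigma_n|$ is bounded.

Let $\tau_n=\varphi_n/\sigma_n$. Since $\mu=1$, we have $\tau_n\to0$ and $\tau_{n+1}/\tau_n\to1$. Also,
$$(1+\tau_n)Z_{n+1}=GZ_n\pm\tau_nw,\qquad \nabla h_0(Z_n)=O(|\tau_n|),$$
where $\pm$ is the eventual sign of $\sigma_n$. Lemma 2.7, applied to $h_0$ with $a=\pm w$, shows that $Z_n$ converges. Its limit is fixed by $G$, so it is again $0$. Thus $X_n=o(|\sigma_n|)$.

*Step 3: the rescaled energy converges.* Put $\rho_n=\varphi_{n+1}/\varphi_n$ and $p_n=\nabla h_w(Y_n)=-D_n/\varphi_n$. Then $\rho_nY_{n+1}=Y_n-p_n$. From (2.3), (2.7) and the identity $h_w(\rho y)=\rho h_w(y)+(\rho^2-\rho)h_0(y)$, we get
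$$\rho_nh_w(Y_{n+1})\le h_w(Y_n)-\tfrac12\|p_n\|^2+o(1).\tag{2.8}$$
For $t\notin\Sigma$, Lemma 2.5 gives $\varepsilon>0$ such that $|h_w(x)-t|\le\varepsilon$ implies $\frac12\|\nabla h_w(x)\|^2\ge\varepsilon$. So for large $n$, the inequality $h_w(Y_n)\le t$ implies $h_w(Y_{n+1})\le t$. Hence $h_w(Y_n)$ has a limit $\omega\in[-\infty,\infty]$.

Suppose that $\omega$ is infinite. Then eventually $\|p_n\|>\eta$. Multiplying (2.8) by $\varphi_n$ shows that
$$\varphi_nh_w(Y_n)+\tfrac14\eta^2\sigma_n$$
is eventually nonincreasing. Its first term is $O(\varphi_n)-\langle w,X_n\rangle=o(|\sigma_n|)$. The sequence therefore either tends to $+\infty$, or is eventually negative and tends to $0$. Both are impossible. Thus $\omega$ is finite, $p_n\to0$ by (2.8), and (2.4) holds at $Y_n$ with this $\omega$ for all large $n$.

*Step 4: an improved bound.* Put $\psi_n=\varphi_{n+1}-\varphi_n$ and
$$W_n=\varphi_n^2\big(h_w(Y_n)-\omega\big)=h_0(X_n)-\varphi_n\langle w,X_n\rangle-\omega\varphi_n^2.$$
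By (2.4), $|W_n|\le K\|D_n\|^2$ and $|\langle w,X_n\rangle+2\omega\varphi_n|\le K\|D_n\|$. First change $X_n$ to $X_{n+1}$ using (2.3), and then change $\varphi_n$ to $\varphi_{n+1}$. This gives, for a constant $K'>0$,
$$
\begin{aligned}
W_{n+1}&\le W_n-\tfrac12\|D_n\|^2-\psi_n\big(\langle w,X_n\rangle+2\omega\varphi_n+\langle w,D_n\rangle+\omega\psi_n\big)\\
&\le W_n-\tfrac14\|D_n\|^2+K'\psi_n^2.
\end{aligned}
$$
Since $W_n=O(\varphi_n^2)$, the second alternative of Lemma 2.4 is excluded. As $\limsup|\psi_n|^{1/n}\le1$, Lemma 2.2 leaves two cases.

If $\psi_n$ is exponentially small, then $\varphi_n$ converges exponentially fast. Its limit is positive because $\varphi_n^{1/n}\to1$. Lemma 2.4 with $b_n=n^{-4}$ gives $D_n=O(n^{-2})$, and (b) follows.

If $\psi_{n+1}/\psi_n\to1$, then $\varphi_n$ is eventually monotone, and Lemma 2.4 gives $D_n=O(|\psi_n|)$. Summation yields $X_n=O(\varphi_n)$. Here, when $\varphi_n\to0$, we again use that the limit of $X_n$ is fixed by $G$ and hence is $0$. Now put $\tau_n=\psi_n/\varphi_n$. We have $(1+\tau_n)Y_{n+1}=GY_n+w$ and $p_n=O(|\tau_n|)$. Lemma 2.7 with $a=0$ proves (b). □

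**Lemma 2.9.** *Let $G\in\mathcal G$ and $w\in H$. Let $\varphi$ be shift-ordered with $\limsup|\varphi_n|^{1/n}<\infty$. If $X_{n+1}=GX_n+\varphi_nw$, then there is a symmetric positive definite matrix $N$ such that $GX_n=NX_n$ for all large $n$.*

*Proof.* We use induction on the number of hyperplanes defining the cells of $G$. If there are none, $G$ is linear. Otherwise let $\Lambda$ be their intersection. All matrices of $G$ agree on $\Lambda$, and
$$G(x+l)=Gx+Gl\qquad(x\in H,\ l\in\Lambda).$$
Let $\Lambda_0$ be the largest $G$-invariant subspace of $\Lambda$, and let $\Pi$ project orthogonally onto $\Lambda_0^\perp$. The matrices of $G$ are symmetric, so $\Pi G=G\Pi$. By maximality, no eigenvector of $G$ lies in $\Lambda\cap\Lambda_0^\perp$.

If $X_n\in\Lambda$ for all large $n$, we are done. Otherwise we claim that there are $l_n\in\Lambda$ with
$$\frac{X_n-l_n}{\|X_n-l_n\|}\to v\notin\Lambda.\tag{2.9}$$
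To prove this, we construct sequences $X^j_n\in\Lambda_0^\perp$ with $X_n-X_n^j\in\Lambda$ and
$$X^j_{n+1}=GX^j_n+\varphi^j_nw_j,$$
where $\varphi^j$ is a linear combination of shifts of $\varphi$. Start with $X_n^0=\Pi X_n$, $\varphi^0=\varphi$ and $w_0=\Pi w$.

If the forcing at stage $j$ is eventually zero, then $X^j_n$ is eventually nonzero, and Lemma 2.6 gives (2.9). Otherwise, change the signs of both $\varphi^j$ and $w_j$ if necessary, so that $\varphi^j$ is eventually positive. By Lemma 2.2 its ratios have a finite limit $\mu_j$, and Lemma 2.8 applies. Alternative (a) gives (2.9). Under alternative (b),
$$X^j_n/\varphi^j_n\to v_j,\qquad Gv_j+w_j=\mu_jv_j,$$
so $v_j\ne0$. If $v_j\notin\Lambda$, we again have (2.9). If $v_j\in\Lambda$, continue with
$$X_n^{j+1}=X_n^j-\varphi_n^jv_j,\qquad \varphi^{j+1}=(\mu_j-E)\varphi^j,\qquad w_{j+1}=v_j.$$

Suppose that this never stops. Then $Gv_{j+1}=\mu_{j+1}v_{j+1}\pm v_j$. The decreasing nonzero subspaces $L_k=\operatorname{span}\{v_j:j\ge k\}$ lie in $\Lambda\cap\Lambda_0^\perp$ and satisfy $GL_{k+1}\subset L_k$. For some $k$ we have $L_k=L_{k+1}$, which contradicts the maximality of $\Lambda_0$. This proves (2.9).

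The derivative $G_v=G'(v;\cdot)$ belongs to $\mathcal G$ and needs only the hyperplanes containing $v$, of which there are fewer. On each of their open cells, it uses the matrix that $G$ uses there near $v$. Thus $G_v=G$ on $U+\Lambda$ for a conical neighborhood $U$ of $v$. By (2.9), $GX_n=G_vX_n$ for large $n$, and the induction hypothesis applies. □

The last lemma makes the support in an $\ell_1$-problem record the sign of the output of a linear filter. Superscripts on vectors now denote coordinates.

**Lemma 2.10.** *Let $m\ge2$ and $\lambda_1,\dots,\lambda_m\in(1-\gamma,1-\gamma/2)$. There are an $\ell_1$-problem in $\mathbb R^{m+1}$, with solution $q$, and an affine surjection $(\ell_1,\dots,\ell_m):\mathbb R^{m+1}\to\mathbb R^m$ vanishing at $q$, with the following property. Put $\xi_{j,n}=\Gamma_n\ell_j(x_n)$. Whenever $\|x_n-q\|\le1$,*
$$\xi_{j,n+1}=\lambda_j\xi_{j,n}+c_n\ell_j(f(x_n)),\tag{2.10}$$
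*and the support of $y_n$ determines the sign of $\sum_j\xi_{j,n}$.*

*Proof.* Put $\rho_j=(\lambda_j-1+\gamma)/\gamma\in(0,\frac12)$. Choose an orthonormal basis $o_1,\dots,o_m$ of $\mathbb R^m$ whose first coordinates $o_j^1$ are all nonzero. Define
$$R=\sum_j\rho_jo_jo_j^{\mathsf T},\qquad Px=(x^0+x^1,x^2,\dots,x^m),\qquad M=P^{\mathsf T}RP.$$
The matrix $M$ is positive semidefinite and singular, and $\|M\|<1$. Hence $Q=I-M$ is positive definite with norm $1$. Let $q=(0,0,1,\dots,1)$, and choose $b$ so that $-Aq=(1,-1,1,\dots,1)$. This vector is a subgradient of $\|\cdot\|_1$ at $q$, so $\Omega=\{q\}$.

Put $\ell_j(x)=\rho_jo_j^1\langle o_j,P(x-q)\rangle$ and $\zeta=RP(x-q)$. Then $\zeta^1=\sum_j\ell_j(x)$ and
$$x-Ax=(1+\zeta^1,\,-1+\zeta^1,\,2+\zeta^2,\dots,2+\zeta^m).$$
If $\|x-q\|\le1$, then all $|\zeta^i|\le1$. Soft thresholding shows that $y=J_1(x-Ax)$ satisfies
$$y-q=\big(\max\{\zeta^1,0\},\min\{\zeta^1,0\},\zeta^2,\dots,\zeta^m\big).$$
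Thus the support of $y$ determines the sign of $\zeta^1$. Also $P(y-q)=RP(x-q)$, so $\ell_j(Tx)=\lambda_j\ell_j(x)$. Apply $\Gamma_{n+1}\ell_j$ to the second equation in (2.2) to obtain (2.10). □

## 3. Main results

Call the data *piecewise affine* if $T_r$ and $J_s$ are piecewise affine, and $A$ and $S$ are restrictions of piecewise affine mappings. A *pattern* is the vector of signs of finitely many given affine functions of $(x_n,z_n,y_n)$. Patterns record supports, as well as the active or violated inequalities of a polyhedron.

**Theorem 3.1.** *Consider (2.1) under the standing assumptions of Section 2.*

(a) *Suppose that $\alpha_{n+1}/\alpha_n\to1$. For any piecewise affine data and any pattern, there is a finite union $Z$ of affine hyperplanes with the following property. If $f$ is a contraction whose anchor $f(q)$ is not in $Z$, then the pattern is eventually constant for every $x_1$. The set $Z$ is independent of the weights. The final pattern is independent of $x_1$ and of the weights, and depends on $f$ only through $f(q)$.*

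(b) *Suppose that $\alpha_{n+1}/\alpha_n\not\to1$. Then there are an $\ell_1$-problem in $\mathbb R^3$, with solution $q$, and a nonempty open set $O$ such that the support of $y_n$ changes infinitely often for every $x_1$ and every contraction with $f(q)\in O$.*

*Proof.* (a) Choose finitely many hyperplanes such that, on each cell, $T$ is affine and the pattern, as a function of $x_n$, is constant. It suffices to show that $x_n$ eventually stays in one cell determined by the anchor.

We first construct $Z$. Fix a cell $D$ that meets $\Omega$, and a point $q_D\in D\cap\Omega$. Let $\mathcal H$ consist of the chosen hyperplanes that contain $D$, translated to the origin. Let $\Lambda$ be their intersection, with $\Lambda=H$ if there are none. Let $G$ be the directional derivative of $T$ on $D$. It is averaged, although it need not be a gradient, and $G(h+l)=Gh+Gl$ for $l\in\Lambda$.

The set $L=\Lambda\cap\operatorname{Fix}G$ is a subspace, and convexity of $\Omega$ gives $D\cap\Omega\subset q_D+L$. For $l\in L$ and all real $t$, we have $\|Gh-tl\|\le\|h-tl\|$. Hence $Gh-h\perp L$, and $G$ commutes with the orthogonal projection $\Pi$ onto $L^\perp$.

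The cone $\mathcal K=L^\perp\cap\operatorname{Fix}G$ is convex and is a finite union of polyhedral cones. It therefore has a finite set of nonzero generators. Let $Z_D$ be the union of the sets
$$L^\perp\cap e^\perp\quad(e\text{ one of these generators}),\qquad (I-G)(L^\perp\cap V)\quad(V\in\mathcal H).$$
Each $V$ contains $L$, so $L^\perp\cap V\ne L^\perp$. Thus $Z_D$ is covered by finitely many proper subspaces of $L^\perp$. Choose a finite union $Z$ of affine hyperplanes that contains $\{u:\Pi(u-q_D)\in Z_D\}$ for every such cell $D$.

Now let $u=f(q)\notin Z$, let $D$ be the cell of $q=P_\Omega u$, and put $\nu=u-q$. If $e\in\operatorname{Fix}G$, then $q+te\in\Omega$ for small $t>0$, so $\langle\nu,e\rangle\le0$. Consequently $\nu\in L^\perp$ and $\nu=\Pi(u-q_D)\notin Z_D$. It follows that $\langle\nu,e\rangle<0$ for all nonzero $e\in\mathcal K$.

Define the averaged mapping $U\xi=G\xi+\nu$ on $L^\perp$. A unit vector $e\in L^\perp$ with $\|Ge\|=1$ belongs to $\mathcal K$. By compactness, there is $\varepsilon>0$ such that each unit vector in $L^\perp$ satisfies $\|Ge\|\le1-\varepsilon$ or $\langle Ge,\nu\rangle\le-2\varepsilon$. In either case, $\|U(te)\|\le t-\varepsilon$ for all large $t$, uniformly in $e$. Hence, for some $R>\varepsilon$,
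$$\|U\xi\|\le\max\{\|\xi\|,R\}-\varepsilon\qquad(\xi\in L^\perp).\tag{3.1}$$
By (3.1) and Brouwer's theorem, the convex set $\operatorname{Fix}U$ is nonempty and compact. It misses every $V\in\mathcal H$, because $\nu\notin Z_D$.

Put $h_n=\Pi(x_n-q)$ and $\xi_n=(1-\alpha_n)h_n/\alpha_n$. Since $x_n\to q$ and $f(x_n)\to u$, we have
$$h_{n+1}=\alpha_n\big(U\xi_n+o(1)\big),\qquad \xi_{n+1}=\rho_n\big(U\xi_n+o(1)\big),$$
where $\rho_n=(1-\alpha_{n+1})\alpha_n/\alpha_{n+1}\to1$. For large $n$, (3.1) shows that $\|\xi_n\|\ge R$ implies $\|h_{n+1}\|\le\|h_n\|-\varepsilon\alpha_n/2$. This cannot hold forever, since $\sum\alpha_n=\infty$. On the other hand, $\|\xi_n\|\le R$ implies $\|\xi_{n+1}\|\le R$ for large $n$. Thus $\xi_n$ is bounded and $\xi_{n+1}-U\xi_n\to0$.

Choose a cluster point $\xi$ of $\{\xi_n\}$ farthest from $\operatorname{Fix}U$. Then $\xi=U\xi'$ for some cluster point $\xi'$. If $\xi'$ were not fixed, it would be strictly farther from $\operatorname{Fix}U$ than $\xi$. So $\xi=\xi'$ is fixed, and $\operatorname{dist}(\xi_n,\operatorname{Fix}U)\to0$.

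For each $V\in\mathcal H$, the vector $x_n-q$ therefore eventually lies strictly on the same side of $V$ as $\operatorname{Fix}U$. For each remaining hyperplane, $x_n$ eventually lies on the same side as $q$. This determines one cell, which depends only on $u$.

(b) Use Lemma 2.10 with $m=2$ and $\lambda_1<\lambda_2$. By Lemma 2.1, (2.10) holds for large $n$. Put
$$\pi_{j,n}=\sum_{k<n}\lambda_j^{n-1-k}c_k,\qquad t_n=\pi_{1,n}/\pi_{2,n}.$$
Then $0<t_n<1$ for $n\ge3$. Since $\lambda_j^{-n}\pi_{j,n}$ increases to infinity, the Stolz–Cesàro theorem gives $\xi_{j,n}/\pi_{j,n}\to\ell_j(u)$, where $u=f(q)$. Hence
$$\frac{\xi_{1,n}+\xi_{2,n}}{\pi_{2,n}}=\ell_1(u)t_n+\ell_2(u)+o(1).\tag{3.2}$$

We claim that $t_n$ does not converge. The sequence $\psi_n=\pi_{2,n}-\pi_{1,n}$ satisfies $0<\psi_n\le\Gamma_n$ for $n\ge3$, and
$$\frac{\psi_{n+1}}{\psi_n}=\frac{\lambda_2-\lambda_1t_n}{1-t_n},\qquad (E-\lambda_1)(E-\lambda_2)\psi=(\lambda_2-\lambda_1)c.$$
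In particular, $\limsup\psi_n^{1/n}=1$. If $t_n$ converged, then $\psi_{n+1}/\psi_n$ would converge in $[0,\infty]$, necessarily to $1$. Then $c_n/\psi_n$ would have a finite nonzero limit, and so $c_{n+1}/c_n\to1$. This contradicts the hypothesis.

The set
$$O=\Big\{u:\ \ell_1(u)>0,\quad \liminf t_n<-\frac{\ell_2(u)}{\ell_1(u)}<\limsup t_n\Big\}$$
is therefore open and nonempty. For $u\in O$, expression (3.2) changes sign infinitely often. By Lemma 2.10, the support of $y_n$ changes infinitely often. □

*Remark 3.2.* Fix any contraction $f$. If the translate $f+a$ has its anchor in $Z$, then $a\in(I-f\circ P_\Omega)(Z)$. This set is a Lipschitz image of a null set. Part (a) thus applies to almost every translate of every contraction, and none of these translations changes $\Omega$.

The next theorem removes the exceptional set.

**Theorem 3.3.** *Fix $\gamma\in(0,1)$ and weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For method (2.2) with constant $f\equiv u$, the following are equivalent.*

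(i) *The sequence $c_n=\alpha_n/\prod_{k\le n}(1-\alpha_k)$ is shift-ordered.*

(ii) *In every dimension, for every quadratic case with $\Omega\ne\emptyset$ and $s\|Q\|\le1$, and for all $u$ and $x_1$, every affine function of $(x_n,y_n)$ settles.*

(iii) *In every dimension, for every $\ell_1$-problem and all $u$ and $x_1$, the support of $y_n$ is eventually constant.*

*Proof.* (i)⇒(ii). Let $q=P_\Omega u$ and $M=I-sQ$. The matrix $M$ is positive semidefinite. Let $J'$ be the directional derivative of $J_s$ at $q-sAq$, and put
$$\bar x_n=\Gamma_n(x_n-q),\qquad \bar y_n=\Gamma_n(y_n-q).$$
Since $x_n\to q$, for large $n$ we have the exact equations
$$\bar y_n=J'(M\bar x_n),\qquad \bar x_{n+1}=(1-\gamma)\bar x_n+\gamma\bar y_n+c_n(u-q).\tag{3.3}$$
Thus $X_n=M^{1/2}\bar x_n$ satisfies
$$X_{n+1}=GX_n+c_nM^{1/2}(u-q),\qquad Gx=(1-\gamma)x+\gamma M^{1/2}J'(M^{1/2}x).$$
The mapping $J'$ is a piecewise linear gradient of a convex function, and $\gamma<1$. Hence $G\in\mathcal G$. By Lemma 2.9, eventually $GX_n=NX_n$ for one symmetric positive definite matrix $N$.

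The shifts of $c$ and the eventually zero sequences span an ordered space. Diagonalize $N$ and apply Lemma 2.3 once for each coordinate. We obtain an ordered space $\mathcal M$ that contains $c$ and all coordinates of $X_n$.

Every linear function of $M\bar x_n=M^{1/2}X_n$ now settles. This vector therefore eventually stays in one cell of $J'$, so the coordinates of $\bar y_n$ also belong to $\mathcal M$. By (3.3) and Lemma 2.3 with $\lambda=1-\gamma$, we can enlarge $\mathcal M$ to an ordered space that also contains the coordinates of $\bar x_n$.

Let $\ell$ be an affine function. If $\ell(q,q)\ne0$, then $\ell(x_n,y_n)$ settles by convergence. Otherwise $\Gamma_n\ell(x_n,y_n)$ belongs to $\mathcal M$, and so it settles.

(ii)⇒(iii). Apply (ii) to the coordinates of $y_n$.

(iii)⇒(i). Let $p$ be a nonzero polynomial, and put $\varphi=p(E)c$ and $\mu=\limsup|\varphi_n|^{1/n}\le1$. Let $m=\deg p+2$. Choose distinct $\lambda_1,\dots,\lambda_m\in(1-\gamma,1-\gamma/2)$, all different from $\mu$, and put $\chi(t)=\prod_j(t-\lambda_j)$.

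We claim that every solution $\zeta$ of
$$\chi(E)\zeta=\tilde p(E)c,\qquad \deg\tilde p<m,\tag{3.4}$$
settles. Expand $\tilde p(t)/\chi(t)=\sum_ja_j/(t-\lambda_j)$. If $(E-\lambda_j)\xi_j=a_jc$ for each $j$, then $\sum_j\xi_j$ solves (3.4). It differs from $\zeta$ by a linear combination of the sequences $\lambda_j^n$. We can therefore choose the initial values so that $\zeta=\sum_j\xi_j$.

Take the problem from Lemma 2.10. For small $\varepsilon>0$, there are $u$ and $x_1$ in the unit ball about $q$ with $\ell_j(u)=\varepsilon a_j$ and $\ell_j(x_1)=\varepsilon\xi_{j,1}$. All iterates stay in this ball, since $T$ is nonexpansive. By (2.10), the support of $y_n$ determines the sign of $\varepsilon\zeta_n$. The claim follows from (iii).

Next we solve $\chi(E)\psi=\varphi$ with $\limsup|\psi_n|^{1/n}\le\mu$. To do so, invert the factors $E-\lambda_j$ successively, sending a sequence $v$ to
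$$\sum_{k<n}\lambda_j^{n-1-k}v_k\quad\text{if }\lambda_j<\mu,\qquad -\sum_{k\ge n}\lambda_j^{n-1-k}v_k\quad\text{if }\lambda_j>\mu.$$
Each operation preserves the growth bound. Since $\varphi=\chi(E)\psi$, in fact $\limsup|\psi_n|^{1/n}=\mu$.

The sequence $\psi$ and every $(E-t)\psi$ solve equations of the form (3.4), so they settle. By Lemma 2.2, either $\psi$ is eventually zero or $\psi_{n+1}/\psi_n\to\mu$. In the first case $\varphi$ is eventually zero. In the second, $\varphi_n/\psi_n\to\chi(\mu)\ne0$. In both cases $\varphi$ settles. □

The customary weights satisfy (i). Recall that a logarithmico-exponential function is a real function built from constants and the variable by finitely many arithmetic operations, exponentials and logarithms.

**Corollary 3.4.** *If the weights satisfy the standing assumptions and $\alpha_n=a(n)$ for a logarithmico-exponential function $a$, then statement (ii) of Theorem 3.3 holds. This includes $\alpha_n=\theta(n+1)^{-\tau}$ for $\theta,\tau\in(0,1]$, and $\alpha_n=1/((n+2)\log(n+2))$.*

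*Proof.* The quotient $(p(E)c)_n/\Gamma_n$ is a rational expression in finitely many translates of $a$. It is therefore logarithmico-exponential, and such functions are eventually positive, negative or zero by Hardy's theorem [6]. □

For polyhedral feasibility problems we obtain the following consequence.

**Corollary 3.5.** *Let $D_1,\dots,D_k\subset\mathbb R^d$ be polyhedra with a common point, and let $\gamma\in(0,1)$. Suppose that the weights satisfy the standing assumptions and that $c$ is shift-ordered. For any $u$ and $x_1$, let*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big[(1-\gamma)x_n+\frac\gamma k\sum_{i=1}^kP_{D_i}x_n\Big].$$
*Then the set of defining inequalities violated by $x_n$, and the set of those active at $x_n$, are eventually constant.*

*Proof.* An average of projections is the proximal mapping of a proper lower semicontinuous convex function $g$ [10]. Here it is piecewise affine, so $g$ is piecewise linear-quadratic [12, Proposition 12.30]. Apply Theorem 3.3 with $A=0$ and $s=1$. □

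*Remark 3.6.* Convergence, generic stabilization and stabilization for all anchors impose three different requirements. The weights $\alpha_n=(2+(-1)^n)/(4n)$ give convergence, but fall under Theorem 3.1(b). By Lemma 2.2, condition (i) implies $\alpha_{n+1}/\alpha_n\to1$. The converse fails. If $\Gamma_n=n+\frac12\sin\log n$, then $\alpha_n=1/n+O(n^{-2})$, whereas
$$c_{n+1}-c_n=-\frac{\sin\log n+\cos\log n}{2n^2}+O(n^{-3})$$
does not settle.

*Remark 3.7.* Some restrictions on $f$ and $s$ are needed in Theorem 3.3(ii), whatever the weights. On $\mathbb R^2=\mathbb C$, take $A=0$, $g=0$ and $f(x)=ix/2$. Every nonzero orbit winds infinitely often around $0$. On $\mathbb R$, take $Ax=x$, $g=0$, $u=0$ and $1/\gamma<s<2$. Every nonzero orbit alternates in sign. We make no claim about exceptional anchors when $1<s\|Q\|\le1/\gamma$.

*Remark 3.8.* Return to the example in the introduction, with $0<s<1$ and $f\equiv u$. For large $n$, we have $y_n^1=(1-s)\min\{x_n^1,0\}$. By (3.3) and $\sum c_n=\infty$, if $u^1\ne0$ then $x_n^1$ eventually has the sign of $u^1$. The final support is thus $\{2,3\}$ when $u^1>0$, and $\{1,2,3\}$ when $u^1<0$. At a degenerate solution, the anchor can therefore select a final support strictly larger than that of the limit.
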